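# A RATING WON'T PROTECT ME UNLESS YOU RANDOMIZE IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenique and Shmaya showed that a patient decision maker can test a theory of an infinite sequence of outcomes so that a true theory passes and an accepted theory does her no harm. Their test compares the theory directly with her beliefs. We ask whether a society can rely instead on public ratings of the theory, with each member setting her own cutoffs. We allow all Borel ratings and cutoffs, and measure harm in the worst case over beliefs and theories.

As the probability of rejecting a true theory goes to zero, finitely many deterministic ratings protect no better than a pass/fail grade that ignores beliefs. This holds uniformly in the number of ratings. A single randomized rating, however, makes both that probability and the harm arbitrarily small. Outside trivial cases, no finite list of ratings removes the harm altogether.

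## 1. Introduction

A guru offers a theory of stock prices to investors who have beliefs of their own. Echenique and Shmaya (2007) show how each investor can follow him safely. She uses a test that passes a true theory with probability 1. By her own lights, and if she is patient, following the theory costs her nothing on the outcomes where it passes.

This arrangement requires a separate comparison for every pair of investor and guru. Advice is usually evaluated more simply. An agency looks at the theory and at what happened, and publishes a few numbers. Each investor decides how high the numbers must be. Her cutoffs may depend on her beliefs and on what happened, but her verdict depends on the theory only through its ratings. Can a society be protected in this way?

The benchmark is a pass/fail grade that is the same for all investors. Such a grade can pass every true theory and limit the harm to \(V\), the largest value that perfect information can have in one period. We show that deterministic ratings hardly improve on it. Suppose that ratings and cutoffs are Borel, and that each investor rejects a true theory with probability at most \(\alpha\). With one rating, the worst-case harm is at least \((1-6\alpha)V\). With any finite number of ratings, it is at least \((1-25\alpha^{1/3})V\).

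The answer changes if the agency holds a public lottery after the theory is announced. One rating then makes both \(\alpha\) and the harm as small as we like, in all decision problems at once. Neither can be made exactly zero for free. If \(\alpha=0\), the harm is at least \(V\), even with countably many ratings. If \(V>0\) and \(\alpha<1\), finitely many ratings always leave some harm.

The intuition is as follows. A number that summarizes an infinite record must give very little weight to late periods. If a cutoff leaves any slack, serious late mistakes can hide in it. So a theory that resembles the investor's must tie with her cutoff, which calls for rounding. But some true theories sit at the edge between two rounded values. A lottery places the edges where no given theory is likely to be. The hard part is to show that the outcomes themselves cannot serve as the lottery.

**Comparing experts.** The investor's belief can be viewed as a rival expert. Al-Najjar and Weinstein (2008) compare two experts by their likelihood ratio, and Feinberg and Stewart (2008) use cross-calibration. Kavaler and Smorodinsky (2019a,b) characterize likelihood-ratio comparisons axiomatically. These tests take the rival forecasts as a joint input. To our knowledge, it has not been asked whether such a comparison can be split into a rating and a cutoff. Olszewski and Pęski (2011) pursue the link between testing and decisions through contracts.

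Three other lines of work are close. First, Babichenko (2026) proves impossibility results for tests that average a per-period score, with strategic agents and unobserved counterfactual payoffs. Our outcomes are fully observed, and our ratings are arbitrary Borel functions of the whole theory and the whole realization.

Second, Diamond (1965) and Basu and Mitra (2003) show that a real number cannot evaluate infinite utility streams both sensitively and impartially. Our result for \(\alpha=0\) is in their spirit. That obstruction does not account for the case \(\alpha>0\), where a randomized real number does work.

Third, our randomized rating uses rounding to a randomly shifted grid, as in the reproducible algorithms of Impagliazzo, Lei, Pitassi and Sorrell (2022). Chase, Moran and Yehudayoff (2023) use a fixed point theorem to show that shared randomness matters in that setting. We too use a fixed point, to prove a different statement about families of sets (Lemma 5).

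## 2. Model and Notation

We keep the primitives of Echenique and Shmaya:

- a finite or countable set \(Z\) of outcomes, with \(\Omega=Z^{\mathbb N}\);
- a finite set \(A\) of actions;
- a payoff function \(r:Z\times A\to[0,1]\).

For \(\omega=(z_0,z_1,\dots)\), let \(\omega|_n=(z_0,\dots,z_{n-1})\). A strategy \(f:Z^{<\mathbb N}\to A\) earns
\[
R_\lambda(\omega,f)=(1-\lambda)\sum_{n\ge0}\lambda^n r(z_n,f(\omega|_n)).
\]

Theories \(\nu\) and beliefs \(\pi\) are elements of \(\Delta(\Omega)\), and a decision maker (DM) is identified with her belief. We write \(\nu(\omega|_n)\) for the probability of the history \(\omega|_n\). The strategy \(f_\nu\) plays a best reply to \(\nu\)'s forecast of the next outcome. It breaks ties by a fixed order on \(A\), and plays the first action after a null history. It is \(\nu\)-optimal for every \(\lambda\).

The lottery \(u\) is uniform on \([0,1]\) and independent of \(\omega\). Theories and beliefs do not depend on it. Let \(P_\nu\) be the law of \((\omega,u)\) when \(\omega\) has law \(\nu\).

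**Definition.** A *system of \(d\) ratings*, \(d\in\{1,2,\dots,\infty\}\), is a pair of Borel maps
\[
S,c:\Delta(\Omega)\times\Omega\times[0,1]\to[0,1]^d .
\]
DM \(\pi\) accepts \(\nu\) on the set
\[
T_\pi(\nu)=\{(\omega,u): S(\nu,\omega,u)\ge c(\pi,\omega,u)\},
\]
where the inequality is coordinatewise. The system is *deterministic* if \(S\) and \(c\) do not depend on \(u\).

Only the order matters, so the range \([0,1]\) is no restriction. The *type-I error* and the *harm* of a system are
\[
\alpha=\sup_{\pi,\nu}\big(1-P_\nu(T_\pi(\nu))\big),
\]
\[
H=\sup_{\pi,\nu}\ \limsup_{\lambda\to1}\int_{T_\pi(\nu)}\big(R_\lambda(\omega,f_\pi)-R_\lambda(\omega,f_\nu)\big)\,dP_\pi .
\]
Taking \(\nu=\pi\) shows that \(H\ge0\). The conservative, type-I error free tests of Echenique and Shmaya have \(\alpha=H=0\).

Finally, for \(p\in\Delta(Z)\) let
\[
V_p=E_p\max_a r(z,a)-\max_aE_p\,r(z,a),\qquad V=\sup_pV_p .
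\]

## 3. Deterministic Ratings

We begin with two benchmarks, both obtained by standard arguments.

**Proposition 1.**

1. *There is a deterministic system of one rating, with a constant cutoff, such that \(\alpha=0\) and \(H\le V\).*
2. *For every \(\epsilon\in(0,1)\) there is a deterministic system of countably many ratings such that \(\alpha\le\epsilon\) and \(H=0\).*

The first system ignores the DM's beliefs. The second is the sequential likelihood-ratio test, and it publishes the probability that the theory gave to every initial segment of \(\omega\). Our first two theorems concern the ground between them.

**Theorem 2.** *Every deterministic system of one rating satisfies \(H\ge(1-6\alpha)V\).*

For example, suppose that DM earns 1 for guessing whether the market goes up or down, and 0 otherwise. Then \(V=1/2\). A rating with type-I error of five percent has harm at least \(0.35\).

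One might hope that several ratings can cover for each other, some being far from a rounding edge whenever others are near one. They cannot.

**Theorem 3.** *Every deterministic system of finitely many ratings satisfies \(H\ge(1-25\alpha^{1/3})V\).*

**Remark.** Both theorems allow the ratings to be tailored to the decision problem, and to use forecasts at histories that did not occur. The bound in Theorem 3 does not depend on the number of ratings.

All proofs are in Section 5.

## 4. Randomized Ratings

**Approximate protection.** Fix \(\epsilon>0\), and let \(u\) encode independent uniform variables \(u_1,u_2,\dots\). Round the logarithmic score at dyadic dates,
\[
D_k(\nu,\omega,u)=\Big\lfloor u_k-\frac{\epsilon}{k^2}\log\nu(\omega|_{2^k})\Big\rfloor\in\{0,1,\dots,\infty\},
\]
and put
\[
S(\nu,\omega,u)=\sum_{k\ge1}2^{-k-D_k(\nu,\omega,u)}. \tag{1}
\]

**Theorem 4.** *The system given by (1) and \(c=S\) satisfies \(\alpha\le\epsilon\) and \(H\le\epsilon\), for every decision problem \((A,r)\).*

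Thus each DM accepts a theory when it is rated at least as highly as her own belief. The rating uses only the forecasts made along \(\omega\).

**Exact protection.** Neither \(\epsilon\) in Theorem 4 can be replaced by zero.

**Theorem 5.** *Consider a system that may be randomized.*

1. *If it has at most countably many ratings and \(\alpha=0\), then \(H\ge V\).*
2. *If it has finitely many ratings, \(\alpha<1\) and \(V>0\), then \(H>0\).*

In particular, when \(V>0\), no collective test that is conservative and type-I error free is a system of ratings. The table gives the infimum of the harm for \(V>0\), when the type-I error is at most \(\alpha\).

| Ratings | \(\alpha=0\) | \(0<\alpha<1\) |
|---|---|---|
| One, deterministic | \(V\) | between \((1-6\alpha)V\) and \(V\) |
| Finitely many, deterministic | \(V\) | between \((1-25\alpha^{1/3})V\) and \(V\) |
| One or finitely many, randomized | \(V\) | \(0\), not attained |
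| Countably many | \(V\) | \(0\), attained |

**Remark.** Echenique and Shmaya require conservatism for every choice of optimal strategies. Our lower bounds hold a fortiori under that requirement. The proofs of Theorem 4 and Proposition 1(2) apply to every such choice. Only Proposition 1(1) relies on our tie-breaking convention.

## 5. Proofs

### 5.1. Preliminaries

We write \(S(\nu)\) and \(c(\pi)\) for the corresponding functions of \((\omega,u)\). If a theory \(\nu_\omega\) depends on \(\omega\), then \(S(\nu)\) means \(S(\nu_\omega,\omega,u)\), and similarly for \(c\).

If \(X_k\to X\) in probability, then
\[
P(Y\ge X)\ge\limsup_k P(Y\ge X_k). \tag{2}
\]
This follows from Fatou's lemma along almost surely convergent subsequences. It also holds with the event \(Y\le X\) in place of \(Y\ge X\), and when only a given random set of coordinates is compared.

#### 5.1.1. Likelihoods and payoffs

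**Lemma 1.** *For \(\pi\)-almost every \(\omega\) such that*
\[
\limsup_k\,2^{-k}\log\frac{\pi(\omega|_{2^k})}{\nu(\omega|_{2^k})}\le0,
\]
*we have \(R_\lambda(\omega,f_\pi)-R_\lambda(\omega,f_\nu)\to0\) as \(\lambda\to1\).*

*Proof.* We use the familiar Hellinger supermartingale. Let \(p_t,q_t\) be the forecasts of \(\pi,\nu\) in period \(t\), and let \(h_t=\sum_z\sqrt{p_t(z)q_t(z)}\). Since \(he^{1-h}\le1\), the process
\[
\sqrt{\nu(\omega|_n)/\pi(\omega|_n)}\ \exp\sum_{t<n}(1-h_t)
\]
is a nonnegative \(\pi\)-supermartingale. It is therefore almost surely bounded.

On the event in the statement, it follows that \(\sum_{t<n}(1-h_t)=o(n)\) along powers of 2, and hence along all \(n\). As \(\|p_t-q_t\|_1^2\le8(1-h_t)\), the averages of \(\|p_t-q_t\|_1\) tend to 0. The conditional expected payoff difference in period \(t\) lies in \([0,\|p_t-q_t\|_1]\). By the strong law for bounded martingale differences, the average realized difference tends to 0. So does its Abel mean. ∎

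#### 5.1.2. Insiders

The remaining preliminaries serve the lower bounds. Fix \(p\in\Delta(Z)\) with finite support and rational values. Since \(V\) is the supremum of \(V_p\) over such \(p\), it suffices to prove the bounds with \(V_p\) in place of \(V\). We use only outcomes in the support of \(p\), so we may assume that \(Z\) is finite and \(p\) has full support.

A *finite theory* is a rational probability measure \(q\) on some \(Z^n\), and \(|q|=n\). It *extends* each of its marginals on initial segments. A *rule* \(\varphi\) assigns a rational forecast to every history. The theory \(q\varphi\) draws the first \(|q|\) outcomes from \(q\) and then follows \(\varphi\). For a given rule, let
\[
\mathcal D(q_0)=\{q\varphi: q\text{ extends }q_0\}.
\]
This set is countable, and it has the following approximation property.

**(A)** *Every probability measure \(\gamma\ll q_0\varphi\) with marginal \(q_0\) is a total variation limit of members of \(\mathcal D(q_0)\).*

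Indeed, replace the density of \(\gamma\) by its conditional expectation given many initial outcomes. Then approximate the resulting finite-dimensional law by a rational one with marginal \(q_0\).

*Blocks* are intervals of periods \(B_k=[m_k,(k+1)^2m_k)\), \(k\ge1\), where \(m_1\ge1\) and \(m_{k+1}\ge(k+1)^2m_k\). A rule *fits* the blocks if it forecasts \(p\) in every period of every block.

Let \(\varphi\) fit the blocks, and let \(\pi=q\varphi\). A set \(I\) of block indices is *admissible* if \(m_k\ge|q|\) for all \(k\in I\). Define \(\pi^I_\omega\) by replacing, in each period \(t\) of these blocks, the forecast \(p\) with the point mass on the outcome \(z_t\) of \(\omega\). This is the belief of an insider who knows those outcomes in advance.

The product formula for probabilities of histories gives two facts. Under \(\pi\), the outcomes in the \(I\)-blocks are i.i.d. with law \(p\) and independent of the first \(|q|\) outcomes. Moreover, \(\pi^I_\omega\) is the conditional law of \(\pi\) given the outcomes in the \(I\)-blocks.

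**Lemma 2.** *Let \(J\subseteq I\) be admissible for \(\pi=q\varphi\), with \(I\setminus J\) infinite. Let the theory \(\nu_\omega\) be a Borel function of the outcomes in the \(J\)-blocks. Then*
\[
H\ge V_p\cdot P_\pi\big(S(\nu)\ge c(\pi^I)\big).
\]

*Proof.* Let \(\lambda_k=1-1/((k+1)m_k)\). The total weight that \(R_{\lambda_k}\) gives to \(B_k\) tends to 1.

Take \(k\in I\setminus J\) and \(t\in B_k\). The insider earns \(\max_a r(z_t,a)\) in period \(t\). The action of \(f_{\nu_\omega}\) is a function of the past and of the \(J\)-blocks, given which \(z_t\) has law \(p\). For each of the two strategies, the discounted sum over \(B_k\) of payoffs minus their conditional means has variance at most \(1-\lambda_k\). So
\[
G_k=R_{\lambda_k}(\omega,f_{\pi^I_\omega})-R_{\lambda_k}(\omega,f_{\nu_\omega})
\]
satisfies \((V_p-G_k)^+\to0\) in probability along \(I\setminus J\). With \(T=\{S(\nu)\ge c(\pi^I)\}\), we get
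\[
\liminf_{k\in I\setminus J}E_\pi[1_TG_k]\ge V_pP_\pi(T).
\]

Given the \(I\)-blocks, both theories are fixed and \(\omega\) is distributed according to the insider's belief. Hence \(\limsup_kE_\pi[1_TG_k\mid I\text{-blocks}]\le H\) almost surely. Fatou's lemma completes the proof. ∎

#### 5.1.3. Generic rules

We use the fact that a Borel real function on a Polish space has a continuous restriction to some residual set (Kechris, 1995, Theorem 8.38).

**Lemma 3.** *Let \(\Lambda\) be Polish, and let \((P_y)_{y\in\Lambda}\) be a Borel family of probability measures on \(\Omega\times[0,1]\). Let \(X(y,\omega,u)\) be a Borel map into a separable space with bounded metric \(\rho\). There is a residual set \(\Lambda_0\) with the following property. For every \(\delta>0\), every nonempty open set contains a nonempty open set \(O\) for which one Borel function \(\xi(\omega,u)\) satisfies*
\[
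\int\rho(X(y,\cdot),\xi)\,dP_y<\delta\qquad\text{for all }y\in O\cap\Lambda_0 .
\]
*If \(X\) does not depend on \(u\), then \(\xi\) can be chosen not to depend on \(u\).*

*Proof.* Consider the simple functions with values in a countable dense set, whose level sets are finite unions of products of cylinders and rational intervals. Omit the intervals if \(X\) does not depend on \(u\). There are countably many such \(\xi\), and for each \(y\) they make the integral arbitrarily small.

For each \(\xi\) the integral is a Borel function of \(y\). Let \(\Lambda_0\) be a residual set on which all these functions are continuous. Choose \(y\in\Lambda_0\) in the given open set, then a \(\xi\) that works for \(y\), then a small neighborhood \(O\) of \(y\). ∎

Let \(\Theta\) be the set of theories that give rational probability to every history. Let \([q]\) be the set of members of \(\Theta\) with marginal \(q\). We give \(\Theta\) the topology generated by the sets \([q]\). It is Polish, being a closed subset of a product of countable discrete spaces, and its inclusion in \(\Delta(\Omega)\) is continuous.

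**Lemma 4.** *Fix a system of \(d\le\infty\) ratings and a residual set \(\Theta_1\subseteq\Theta\). There are blocks, and a rule \(\varphi\) that fits them, such that for every \(\pi=q\varphi\):*

1. *\(\pi^I_\omega\in\Theta_1\) for all \(\omega\) and all admissible \(I\), including \(I=\emptyset\).*
2. *If \(I_k\) and \(I\) are admissible and agree below \(k\), then \(c(\pi^{I_k})\to c(\pi^I)\) in \(P_\pi\)-probability.*

*Proof.* Apply Lemma 3 on \(\Theta\) to \(X=c\), with a product metric \(\rho\), to obtain a residual set \(\Theta_0\). Choose dense open sets \(O_1\supseteq O_2\supseteq\cdots\) whose intersection lies in \(\Theta_0\cap\Theta_1\).

Call \(q\) *\(k\)-good* if \([q]\subseteq O_k\) and some function \(\xi_{q,k}\) satisfies \(E_\nu\rho(c(\nu),\xi_{q,k})<1/k\) for all \(\nu\in[q]\cap\Theta_0\). Every finite theory has a \(k\)-good extension, and extensions of \(k\)-good theories are \(k\)-good.

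Enumerate the finite theories as \(q_1,q_2,\dots\). We define \(\varphi\) in stages. At the start of stage \(k\), it is defined in the periods before some \(m\), and these periods include \(B_1,\dots,B_{k-1}\). Extend it arbitrarily so that \(m\ge1\) and \(m\ge|q_i|\) for all \(i\le k\).

There are finitely many ways to choose \(i\le k\), an admissible \(I\subseteq\{1,\dots,k-1\}\), and the outcomes in the \(I\)-blocks. Treat them one at a time. The current choice determines the marginal of \((q_i\varphi)^I_\omega\) on \(Z^m\). Take a \(k\)-good extension \(q'\) of this marginal. In the periods in \([m,|q'|)\), let \(\varphi\) be the forecast of \(q'\), or \(p\) at histories that are null for \(q'\). Then replace \(m\) by \(|q'|\). When all choices have been treated, set \(m_k=m\) and let \(\varphi=p\) on \(B_k\).

Now let \(\pi=q_i\varphi\) and \(k\ge i\). The marginal \(q(\omega)\) of \(\pi^I_\omega\) on \(Z^{m_k}\) is \(k\)-good, which proves part 1. This marginal depends only on the \(I\)-blocks with index below \(k\), so it is also the marginal of \(\pi^{I_k}_\omega\). Conditioning on the \(I\)-blocks gives
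\[
E_\pi\rho\big(c(\pi^I),\xi_{q(\omega),k}\big)\le1/k,
\]
and the same holds for \(I_k\). Hence \(E_\pi\rho(c(\pi^I),c(\pi^{I_k}))\le2/k\), which proves part 2. ∎

Finally, fix an enumeration of the rationals. For \(y,y'\in[0,1]^d\), define \(\operatorname{sep}(y,y')\) coordinatewise. Its \(i\)-th coordinate is the first rational in \((y'_i,y_i)\) if \(y_i>y'_i\), and the symbol \(*\) otherwise. For finite \(d\) the range is countable, so it is separable in the discrete metric.

### 5.2. Proofs from Section 3

**Proof of Proposition 1.** (1) By the minimax theorem, some mixed action \(\sigma\) satisfies \(\max_ar(z,a)-r(z,\sigma)\le V\) for every \(z\). Let \(c=1\), and let \(S(\nu)\) be the indicator of the event
\[
\liminf_{\lambda\to1}\big(R_\lambda(\omega,f_\nu)-R_\lambda(\omega,\sigma)\big)\ge0 .
\]
Under \(\nu\), the per-period differences have nonnegative conditional means. By the strong law the event has probability 1, so \(\alpha=0\). On the event, \(\limsup_\lambda(R_\lambda(\omega,f_\pi)-R_\lambda(\omega,f_\nu))\le V\). Fatou's lemma gives \(H\le V\).

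(2) Let \(S_n(\nu)=\nu(\omega|_n)\) and \(c_n(\pi)=\epsilon\,\pi(\omega|_n)\). The ratio \(\pi(\omega|_n)/\nu(\omega|_n)\) is a nonnegative \(\nu\)-supermartingale that starts at 1. By the maximal inequality, \(\alpha\le\epsilon\). Lemma 1 and bounded convergence give \(H=0\). ∎

**Proof of Theorem 2.** We use \(\alpha\) only as an upper bound on the error, so we may assume \(0<\alpha<1/6\). Suppose that \(H<(1-\eta)V_p\) for some \(\eta\in(6\alpha,1)\).

Take \(\varphi\) from Lemma 4 with \(\Theta_1=\Theta\). Let \(\mu\) be the theory that follows \(\varphi\) from the start, and let \(\mathcal D\) be the set of all theories \(q\varphi\).

*Step 1: cutoffs catch up with ratings.* Let \(\pi,\nu\in\mathcal D\) and \(I_k=\{k,k+1,\dots\}\). For large \(k\), Lemma 2 gives \(\pi(c(\pi^{I_k})>S(\nu))>\eta\). By Lemma 4 and (2),
\[
\pi\big(c(\pi)\ge S(\nu)\big)\ge\eta . \tag{3}
\]

*Step 2: high cutoffs can be merged.* Let \(c^*=\sup_{\pi\in\mathcal D}c(\pi)\), and fix \(\delta>0\). The sets \(\{c(\pi)>c^*-\delta\}\), \(\pi\in\mathcal D\), form a countable cover \(\mathcal K\) of \(\Omega\). For an event \(W\), let
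\[
m(W)=\sup_{K\in\mathcal K}\mu(K\cap W).
\]
Choose an integer \(N\) with \(1/3\le N\alpha\le1/2\), and put \(b=\eta(1-N\alpha)\). We claim that, for \(K_1,\dots,K_N\in\mathcal K\) and \(U=W\cap(K_1\cup\dots\cup K_N)\),
\[
m(W)\ge b\,\mu(U). \tag{4}
\]

Assume \(\mu(U)>0\). By (A), choose \(\nu\in\mathcal D\) within a small \(\epsilon\) of \(\mu(\cdot|U)\). With \(\nu\)-probability at least \(1-N\alpha\), it is accepted by all \(N\) DMs who define the sets \(K_j\). So \(U'=U\cap\{S(\nu)>c^*-\delta\}\) has measure at least \((1-N\alpha-\epsilon)\mu(U)\).

Next choose \(\pi\in\mathcal D\) within \(\epsilon\) of \(\mu(\cdot|U')\). By (3), \(c(\pi)>c^*-\delta\) on a subset of \(U'\) of measure at least \((\eta-\epsilon)\mu(U')\). Letting \(\epsilon\to0\) proves (4).

*Step 3: one cutoff is high on a large set.* Fix \(\theta\in(0,1)\) and let \(W_0=\Omega\). Choose \(K_j\in\mathcal K\) successively with \(\mu(K_j\cap W_{j-1})\ge\theta\,m(W_{j-1})\), and put \(W_j=W_{j-1}\setminus K_j\). Then \(m(W_j)\to0\). Since \(\mathcal K\) is a countable cover, \(\bigcap_jW_j\) is null.

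The numbers \(e_i=\mu(W_{iN}\setminus W_{(i+1)N})\), \(i\ge0\), therefore sum to 1. By (4) and the choice of the sets,
\[
be_0\le m(\Omega),\qquad be_{i+1}\le m(W_{(i+1)N})\le\frac{e_i}{\theta N}.
\]
Summing and letting \(\theta\to1\) gives \(m(\Omega)\ge b-1/N\).

*Step 4: one theory clears every cutoff.* By the bound on the type-I error,
\[
\mu(S(\mu)>c^*-\delta)\ge b-1/N-\alpha .
\]
The right side does not depend on \(\delta\). With \(x=N\alpha\), it strictly exceeds
\[
\alpha\big(6(1-x)-1/x-1\big)=\alpha(3x-1)(1-2x)/x\ge0 .
\]
So \(E=\{S(\mu)\ge c^*\}\) has positive \(\mu\)-measure.

By (A), some \(\pi\in\mathcal D\) has \(\pi(E)>1-\eta\). Let \(I\) be infinite and admissible for \(\pi\), and now let \(I_k=I\cap[1,k]\). Every \(\pi^{I_k}_\omega\) belongs to \(\mathcal D\), so \(c(\pi^{I_k})\le c^*\). By Lemma 4, \(c(\pi^I)\le c^*\) holds \(\pi\)-almost surely. Lemma 2 with \(\nu=\mu\) gives \(H\ge V_p\,\pi(E)\ge(1-\eta)V_p\), a contradiction. ∎

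For Theorem 3 we must merge sets while holding the law of the early outcomes fixed. The next lemma does this, with a loss that is independent of the number of early histories.

**Lemma 5.** *Let \(\{\Omega_s\}\) and \(\{C_x\}\) be independent finite partitions of a probability space \((\Omega,\mu)\) into sets of positive measure. Let \(\mathcal L\) be a countable family of events such that:*

*(a) every \(C_x\) is contained in a member of \(\mathcal L\);*

*(b) for every measure \(\gamma\ll\mu\) with \(\gamma(\Omega_s)\le\mu(\Omega_s)\) for all \(s\), some \(L\in\mathcal L\) satisfies \(\gamma(L'\setminus L)\le\beta\) for all \(L'\in\mathcal L\).*

*Then, for every integer \(N\ge2\), some union of at most \(N^2\) members of \(\mathcal L\) has measure at least \(1-19/N-8N\beta\).*

*Proof.* Let \(\mu_s=\mu(\cdot|\Omega_s)\), and identify sets with their indicators. For bounded nonnegative functions \(w\) and \(\ell\), put
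\[
F_s(w,\ell)=\min\Big\{1,\int w\ell\,d\mu_s\Big\},\qquad F(w,\ell)=\sum_s\mu(\Omega_s)F_s(w,\ell).
\]
If \(U\) is a union of \(N\) members of \(\mathcal L\), then
\[
F(w,U)\le\sup_{L\in\mathcal L}F(w,L)+N\beta . \tag{5}
\]
To see this, apply (b) to the measure \(\gamma\) with density \(w1_U/\max\{1,\int_Uw\,d\mu_s\}\) on \(\Omega_s\). We have \(\gamma(U)=F(w,U)\), \(\gamma(L)\le F(w,L)\) and \(\gamma(U\setminus L)\le N\beta\).

*Step 1: choosing the weight.* Let \(M=1/\min_x\mu(C_x)\), and let \(\mathcal L_m\) be nonempty finite families increasing to \(\mathcal L\). For \(Q\in\Delta(\mathcal L_m)\) and a vector \(\theta\) with coordinates \(\theta_s\in[0,M]\), define
\[
g=\sum_LQ(L)1_L,\qquad v=(1-Ng)^+,\qquad w=\theta_sv\ \text{ on }\Omega_s .
\]
Map \((Q,\theta)\) to the set of pairs \((Q',\theta')\) such that:

- \(Q'\) is supported on the maximizers of \(F(w,\cdot)\) in \(\mathcal L_m\);
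- each \(\theta'_s\) maximizes \(\theta'_s\,\big(2/N-E_QF_s(w,L)\big)\) over \([0,M]\).

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point \((Q_m,\theta_m)\). Let \(g_m,v_m,w_m\) be the associated functions.

If \(E_{Q_m}F_s(w_m,L)\) exceeded \(2/N\), then \(\theta_{m,s}\) would be zero, and so would this expectation. Hence
\[
E_{Q_m}F_s(w_m,L)\le2/N,\quad\text{with equality if }\theta_{m,s}<M. \tag{6}
\]
Since \(Q_m\) is supported on maximizers, \(F(w_m,L)\le2/N\) for all \(L\in\mathcal L_m\).

Pass to a subsequence along which \(\theta_m\) converges and \(v_m\) converges weakly in \(L^2(\mu)\). From now on \(\theta\) and \(v\) denote the limits, and \(w=\theta_sv\) on \(\Omega_s\). Then \(0\le v\le1\), and
\[
F(w,L)\le2/N\quad\text{for all }L\in\mathcal L. \tag{7}
\]

*Step 2: cells with \(\theta_s=M\).* For these cells, independence gives
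\[
F_s(w,C_x)\ge\frac1{\mu(C_x)}\int_{C_x}v\,d\mu_s .
\]
Multiply by \(\mu(C_x)\mu(\Omega_s)\) and sum. By (a) and (7),
\[
\sum_{s:\theta_s=M}\int_{\Omega_s}v\,d\mu\le2/N. \tag{8}
\]

*Step 3: cells with \(\theta_s<M\).* Fix such a cell. Equality holds in (6) for large \(m\). Draw \(L\) from \(Q_m\), and let \(\ell=1_L/\max\{1,Ng_m\}\). Then \(E\ell=(1-v_m)/N\) pointwise, and \(\ell=1_L\) wherever \(w_m>0\). We claim that
\[
b_m:=EF_s(w,\ell)\ge\frac1{2N}-o(1). \tag{9}
\]

Let \(Y=\{v<1/2\}\) and \(W=\int_Yw\,d\mu_s\). If \(W\ge1\), then \(F_s(w,\ell)\ge W^{-1}\int_Yw\ell\,d\mu_s\). Therefore
\[
b_m\ge\frac1{NW}\int_Yw(1-v_m)\,d\mu_s\longrightarrow\frac1{NW}\int_Yw(1-v)\,d\mu_s\ge\frac1{2N}.
\]
If \(W<1\), note that \(w_m\le\theta_{m,s}\le2w+o(1)\) uniformly on \(\Omega_s\setminus Y\). So
\[
\frac2N=EF_s(w_m,\ell)\le2b_m+\frac1N\int_Yw_m\,d\mu_s+o(1)\le2b_m+\frac1N+o(1).
\]
This proves (9).

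Now put
\[
\hat\ell=\min\Big\{1,\frac1{2Nb_m}\Big\}\frac{\ell}{\max\{1,\int w\ell\,d\mu_s\}},\qquad y=\int w\hat\ell\,d\mu_s .
\]
Then \(\hat\ell\le1_L\), \(E\hat\ell\le1/N\), \(y\in[0,1]\), and \(Ey\to1/(2N)\).

Let \(U\) be the union of \(N\) independent draws from \(Q_m\). Numbers \(a_i\in[0,1]\) satisfy \(\min\{1,\sum_ia_i\}\ge\sum_ia_i-\sum_{i<j}a_ia_j\). Applying this first to the \(\hat\ell_i\) and then to the \(y_i\) gives
\[
F_s(w,U)\ge\sum_iy_i-\sum_{i<j}y_iy_j-\sum_{i<j}\int w\hat\ell_i\hat\ell_j\,d\mu_s .
\]
The expectation of the right side is at least
\[
N\,Ey-\frac{N^2}2\Big((Ey)^2+\frac{Ey}N\Big)\longrightarrow\frac18 .
\]
The law of \(U\) is the same for every \(s\). So (5) and (7) yield
\[
\sum_{s:\theta_s<M}\mu(\Omega_s)\le8(2/N+N\beta). \tag{10}
\]

*Step 4: covering.* By (8) and (10), \(\int v\,d\mu\le18/N+8N\beta\). A point is missed by \(N^2\) independent draws from \(Q_m\) with probability
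\[
(1-g_m)^{N^2}\le\Big(1-\frac{1-v_m}N\Big)^{N^2}\le v_m+e^{-N},
\]
where the last inequality follows from convexity in \(v_m\). Since \(\int v_m\,d\mu\to\int v\,d\mu\) and \(e^{-N}<1/N\), some such union has the required measure. ∎

**Proof of Theorem 3.** Fix \(\delta>0\). Apply Lemma 3 on \(\Theta\) to \(\operatorname{sep}(S(\nu),c(\nu))\), with the discrete metric. We obtain a residual set \(\Theta_1\), a finite theory \(q_0\), and a function \(\xi(\omega)\) such that
\[
\nu\big(\operatorname{sep}(S(\nu),c(\nu))=\xi\big)>1-\delta\qquad\text{for all }\nu\in[q_0]\cap\Theta_1. \tag{11}
\]
Call coordinate \(i\) *tight* at \(\omega\) if \(\xi_i(\omega)=*\). Write \(y\succeq y'\) at \(\omega\) if \(y_i\ge y_i'\) in all tight coordinates.

Take \(\varphi\) from Lemma 4 for this \(\Theta_1\). Let \(\mu=q_0\varphi\) and \(\mathcal D=\mathcal D(q_0)\). On the event in (11) we have \(c(\nu)\succeq S(\nu)\). Hence
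\[
\nu\big(c(\nu)\succeq c(\pi)\big)\ge1-\alpha-\delta\qquad\text{for all }\nu,\pi\in\mathcal D. \tag{12}
\]

Let \(I\) be infinite and admissible for \(\mu\). Fix \(k\), let \(I_k=I\cap[1,k]\), and define
\[
L(\nu)=\{c(\nu)\succeq c(\mu^{I_k})\},\qquad \mathcal L=\{L(\nu):\nu\in\mathcal D\}.
\]
Let \(\{\Omega_s\}\) be the partition by the first \(|q_0|\) outcomes, with null cells discarded. Let \(\{C_x\}\) be the partition by the outcomes in the \(I_k\)-blocks. The two partitions are independent under \(\mu\).

We check the hypotheses of Lemma 5. On \(C_x\), the theory \(\mu^{I_k}_\omega\) equals \(\mu(\cdot|C_x)\), which belongs to \(\mathcal D\). So \(C_x\subseteq L(\mu(\cdot|C_x))\), and (a) holds.

Given \(\gamma\) as in (b), add a multiple of \(\mu\) on each \(\Omega_s\) to obtain a probability measure with marginal \(q_0\). By (A), this measure is within \(\delta\) of some \(\nu\in\mathcal D\). By (12), \(\nu(L(\pi)\setminus L(\nu))\le\alpha+\delta\) for every \(\pi\in\mathcal D\). So (b) holds with \(\beta=\alpha+2\delta\).

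Lemma 5 provides at most \(N^2\) beliefs \(\pi_j\) whose sets \(L(\pi_j)\) cover measure at least \(1-19/N-8N\beta\). All of them accept \(\mu\), except with \(\mu\)-probability at most \(N^2\alpha\). Therefore
\[
\mu\big(S(\mu)\succeq c(\mu^{I_k})\big)\ge1-19/N-8N\beta-N^2\alpha .
\]
The bound does not depend on \(k\). By Lemma 4 and (2), it also holds with \(I\) in place of \(I_k\).

It remains to treat the coordinates that are not tight. Both \(\mu\) and every \(\mu^I_\omega\) lie in \([q_0]\cap\Theta_1\). Apply (11) to \(\mu\), and to \(\mu^I_\omega\) conditionally on the \(I\)-blocks. Outside a set of \(\mu\)-measure at most \(2\delta\), every such coordinate satisfies
\[
S_i(\mu)>\xi_i>c_i(\mu^I).
\]
Now apply Lemma 2 and let \(\delta\to0\):
\[
H\ge\big(1-19/N-8N\alpha-N^2\alpha\big)V_p .
\]

Let \(x=\alpha^{1/3}\). If \(x\ge1/25\) there is nothing to prove, and if \(x=0\) we let \(N\to\infty\). Otherwise take \(N=\lfloor1/x\rfloor\ge25\). The three subtracted terms are then at most \(20x\), \(x\) and \(x\). ∎

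### 5.3. Proofs from Section 4

**Proof of Theorem 4.** Fix \(\pi\) and \(\nu\). Given \(\omega\), the probability over \(u_k\) that \(D_k(\pi)<D_k(\nu)\) is at most
\[
\frac\epsilon{k^2}\log^+\frac{\pi(\omega|_{2^k})}{\nu(\omega|_{2^k})}.
\]
The likelihood ratio has \(\nu\)-expectation at most 1. Since \(\log^+x\le x/e\) and \(\sum_kk^{-2}<e\),
\[
P_\nu\big(D_k(\nu)\le D_k(\pi)\text{ for all }k\big)\ge1-\epsilon. \tag{13}
\]
On this event \(S(\nu)\ge S(\pi)\). So \(\alpha\le\epsilon\).

Now exchange the two theories in (13). With \(P_\pi\)-probability at least \(1-\epsilon\), every \(D_k(\pi)\) is finite and at most \(D_k(\nu)\). The sum (1) is strictly decreasing in each \(D_k\). So on this event \(\nu\) is accepted only if \(D_k(\nu)=D_k(\pi)\) for all \(k\). In that case
\[
\log\frac{\pi(\omega|_{2^k})}{\nu(\omega|_{2^k})}\le\frac{k^2}\epsilon\qquad\text{for all }k,
\]
and by Lemma 1 the payoff difference tends to 0 almost surely. Off the event, the difference is at most 1. Hence \(H\le\epsilon\). ∎

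**Proof of Theorem 5.** (1) Take \(\varphi\) from Lemma 4 with \(\Theta_1=\Theta\), and let \(\mu\) follow \(\varphi\) from the start. Let \(I\) be the set of all block indices, and let \(I_k=\{1,\dots,k\}\).

The belief \(\mu^{I_k}_\omega\) takes finitely many values. Since \(\alpha=0\), we have \(S(\mu)\ge c(\mu^{I_k})\) almost surely under \(P_\mu\). By Lemma 4 and (2), \(S(\mu)\ge c(\mu^I)\) almost surely. Lemma 2 gives \(H\ge V_p\).

(2) Choose \(p\) with \(V_p>0\). Fix any blocks, let \(\mu\) be i.i.d. with law \(p\), and write \(P=P_\mu\). Let \(\Lambda\) be the compact space of pairs \((I,J)\) of sets of block indices with \(I\subseteq J\). Given the \(J\)-blocks, \(\mu^J_\omega\) is the true law and \(\mu^I_\omega\) is fixed. So
\[
P\big(S(\mu^J)\ge c(\mu^I)\big)\ge1-\alpha .
\]

Fix \(\delta\in(0,1-\alpha)\), and apply Lemma 3 on \(\Lambda\) to \(\operatorname{sep}(S(\mu^J),c(\mu^I))\). This gives a residual set \(\Lambda_0\), a function \(\xi(\omega,u)\), and an open set, which we may take to be
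\[
O=\{(I,J)\in\Lambda: I\cap[1,n]=I_0,\ J\cap[1,n]=J_0\}.
\]

Label the indices above \(n\) with positive integers, and let \(X_j\) be the set of indices whose label is at most \(j\). For \(k<j\), the map from labelings to the pair \((I_0\cup X_k,\,J_0\cup X_j)\in O\) is continuous and open. Preimages of residual sets are therefore residual. So we can choose a labeling for which all these pairs lie in \(\Lambda_0\) and every label occurs infinitely often.

Put \(S^j=S(\mu^{J_0\cup X_j})\) and \(c^k=c(\mu^{I_0\cup X_k})\). For \(k<j\), the event
\[
E_{kj}=\{S^j\ge c^k,\ \operatorname{sep}(S^j,c^k)=\xi\}
\]
has probability at least \(\eta=1-\alpha-\delta>0\).

Choose \(k_1<k_2<\cdots\) so that
\[
G_i=\bigcup_{k_i<j<k_{i+1}}E_{k_ij}
\]
has probability within \(\eta/2\) of that of \(\bigcup_{j>k_i}E_{k_ij}\). Fix an integer \(N>2/\eta\) and \(j'\ge k_{N+1}\). The events \(G_i\cap E_{k_ij'}\), \(i\le N\), each have probability at least \(\eta/2\), so two of them overlap with positive probability. Hence there are \(k<j<k'<j'\) with
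\[
P(E_{kj}\cap E_{kj'}\cap E_{k'j'})>0 .
\]

Consider a coordinate \(i\) on this event. If \(\xi_i=*\), then \(S^j_i=c^k_i=S^{j'}_i=c^{k'}_i\). Otherwise \(S^j_i>\xi_i>c^{k'}_i\). Thus \(S^j\ge c^{k'}\) with positive probability.

The outcomes in the \(J_0\)-blocks take finitely many values, so this probability remains positive when they are required to equal some fixed \(y\). Let \(\nu_\omega\) be the theory that is certain of \(y\) in the \(J_0\)-blocks, is certain of \(\omega\)'s outcomes in the \(X_j\)-blocks, and forecasts \(p\) elsewhere. It depends only on the \(X_j\)-blocks, and \(P(S(\nu)\ge c^{k'})>0\). Lemma 2, applied to \(X_j\subseteq I_0\cup X_{k'}\), gives \(H>0\). ∎

## 6. Concluding remarks

Our lower bounds use the infinite horizon. With a fixed last date, the likelihood of the realized history is a single deterministic rating that implements a likelihood-ratio test. The difficulty arises when the same few numbers must serve arbitrarily patient DMs.

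The bounds also concern the worst-off member of a society that contains every belief. They do not say that most members are harmed, and a restricted society may be easier to protect.

We do not know the best constant in Theorem 2, or whether \(\alpha^{1/3}\) in Theorem 3 can be replaced by a multiple of \(\alpha\).
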